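\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,paralist,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{defit}{Definition}

\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\vv{\mathbf{v}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\E{\mathrm{E}}
\def\I{\mathcal{I}}
\def\Hs{\mathcal{H}}
\def\F{\mathcal{F}}
\def\M{\mathfrak{R}}
\def\Ub{\bar{U}}
\DeclareMathOperator{\SAReg}{SA-Regret}
\DeclareMathOperator{\DReg}{D-Regret}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Minimax Dynamic Regret under One-Sided Functional Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strongly adaptive methods have small dynamic regret whenever the functional variation $V_T$ is small. Their rates match lower bounds for noisy feedback, but with full information they are beaten by replaying the last minimizer. We show that these rates depend only on the \emph{downward} part $U_T\le 2V_T$ of the variation, under which replaying the last minimizer can fail completely. We then determine the full-information minimax regret under the constraint $U_T\le U$. For convex functions it is $\Theta(T^{\frac12-\frac1{2d}}U^{\frac12+\frac1{2d}})$ in every fixed dimension $d\ge2$. Once $d$ is at least logarithmic in $T/U$, it is $\min\{d^{1/4}\sqrt{TU},\,T^{2/3}U^{1/3}\}$ up to universal constants. Exponential concavity changes neither rate, while strong convexity improves the second to $\min\{(dT)^{1/3}U^{2/3},\sqrt{TU}\}$. Thus, in high dimension, the rates of strongly adaptive methods for convex and strongly convex functions can be improved only by logarithmic factors. A single algorithm attains all the minimax rates, as well as $O(V_T+1)$, without knowing the variation or the curvature.
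\end{abstract}

\section{Introduction}
In online convex optimization, a learner picks a point $\w_t$ from a convex set $\Omega\subset\R^d$ in each round $t=1,\ldots,T$. A convex function $f_t$ is then revealed, and the learner pays $f_t(\w_t)$ \citep{Zinkevich03}. We work with full information, so the whole function $f_t$ is observed. Write $f_t^*=\min_{\w\in\Omega}f_t(\w)$, and call $h_t=f_t-f_t^*$ the \emph{gap} of $f_t$.

Two performance measures are common when the environment changes. The \emph{strongly adaptive regret} \citep{Hazan07,Daniely15} compares the learner with the best fixed point on each interval:
\[
\SAReg(T,\tau)=\max_{\I\subseteq[T],\,|\I|=\tau}\left(\sum_{t\in\I}f_t(\w_t)-\min_{\w\in\Omega}\sum_{t\in\I}f_t(\w)\right).
\]
The (worst-case) \emph{dynamic regret} compares it with the best point in each round:
\[
\DReg(T)=\sum_{t=1}^T h_t(\w_t).
\]

\citet{Zhang18} connected the two through the functional variation
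\[
V_T=\sum_{t=2}^T\max_{\w\in\Omega}|f_t(\w)-f_{t-1}(\w)|.
\]
They proved that, for $V_T\ge1$, strongly adaptive methods have dynamic regret
\begin{equation}\label{eqn:source}
O\big(T^{2/3}V_T^{1/3}\log^{1/3}T\big),\qquad O\big(d\sqrt{TV_T\log T}\big),\qquad O\big(\sqrt{TV_T\log T}\big)
\end{equation}
for convex, exponentially concave (exp-concave), and strongly convex functions, respectively. They inferred near-optimality from the lower bounds of \citet{Besbes15}. However, those lower bounds rely on noisy feedback. With full information, the greedy rule that plays a minimizer of $f_{t-1}$ has dynamic regret $O(V_T+1)$ \citep{Jadbabaie15,Zhao21,Campolongo21}. It may therefore seem that the rates in (\ref{eqn:source}) say nothing about the difficulty of the full-information problem.

This paper shows that they do. The greedy rule is hurt when the gap moves up. A strongly adaptive method also succeeds when only the opposite movement is limited, that is, when the \emph{downward variation}
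\begin{equation}\label{eqn:U}
U_T=\sum_{t=2}^T\delta_t,\qquad \delta_t=\max_{\w\in\Omega}\big(h_{t-1}(\w)-h_t(\w)\big)
\end{equation}
is small. In such an environment a good decision may turn bad without warning, but there is a budget on how much bad decisions can improve. For example, if $f_t$ is the worst loss over a growing set of scenarios and all losses lie in $[0,1]$, then $U_T\le1$, although $V_T$ can be linear in $T$. We ask how far the rates in (\ref{eqn:source}) can be improved under this weaker condition. Our contributions are as follows.
\begin{compactitem}
\item We observe that (\ref{eqn:source}) holds with $U_T+1$ in place of $V_T$, while the greedy rule can have linear regret with $U_T\le1$.
\item For convex functions, we prove a lower bound of order $\min\{d^{1/4}\sqrt{TU_T},T^{2/3}U_T^{1/3}\}$ when $d$ is at least logarithmic in $T/U_T$. For each fixed $d\ge2$ we prove a lower bound of order $T^{\frac12-\frac1{2d}}U_T^{\frac12+\frac1{2d}}$, and for $d=1$ one of order $U_T\log(2T/U_T)$. These hold for randomized learners with unlimited computation against an oblivious adversary.
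\item For exp-concave functions, we prove the same lower bounds. Hence the factor $d$ in (\ref{eqn:source}) can be lowered to $d^{1/4}$ and no further, and exp-concavity is not needed to obtain it.
\item For strongly convex functions, we prove a lower bound of order $\min\{(dT)^{1/3}U_T^{2/3},\sqrt{TU_T}\}$, again when $d$ is at least logarithmic.
\item We give one algorithm that matches all these bounds with no extra logarithmic factor. It keeps the $O(V_T+1)$ guarantee of the greedy rule, and it can be made strongly adaptive.
\end{compactitem}

\section{Related Work}
We review adaptive regret, dynamic regret, and the results on nested convex sets from which we borrow tools.

\subsection{Adaptive Regret}
\citet{Hazan07} obtained regret $O(d\log T)$ on every interval for exp-concave functions. \citet{Daniely15} introduced strong adaptivity, and \citet{Jun17} achieved $\SAReg(T,\tau)=O(\sqrt{\tau\log T})$ for convex functions. \citet{Zhang18} gave a family of methods that trades regret against computation. It attains $O(d\log T)$ for exp-concave functions and $O(\log T)$ for strongly convex functions.

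\subsection{Dynamic Regret}
With noisy gradients, the minimax rates in terms of $V_T$ are $T^{2/3}V_T^{1/3}$ for convex functions and $\sqrt{TV_T}$ for strongly convex functions \citep{Besbes15}. With full information, the greedy rule is controlled by both $V_T$ and the path-length of the minimizers \citep{Zhao21}. \citet{Campolongo21} showed that its linear dependence on $V_T$ is optimal, and pointed out that the noisy lower bounds do not apply. The analysis of the greedy rule uses only the upward changes $\max_\w(f_t(\w)-f_{t-1}(\w))$, whose sum is the temporal variability of \citet{Campolongo20}.

Another line of work competes with arbitrary comparators of bounded path-length \citep{Zinkevich03,ZhangLu18,Baby21}. In that setting, \citet{Wang26} showed that optimal adaptive regret does not by itself imply optimal dynamic regret.

\subsection{Nested Convex Sets}
Increasing functions have nested epigraphs. Replaying the minimizer of such a sequence is the idea of the cutting-plane method of \citet{Kelley60}, whose instability is remedied by level methods \citep{Lemarechal95}. In nested convex body chasing, a player must stay inside a shrinking set while moving little. \citet{Friedman93} proved a $\sqrt d$ lower bound by revealing the faces of a cube, and \citet{Bubeck20} nearly matched it with a Gaussian-weighted centroid. We use both ideas. Chasing has been applied to path-length regret bounds \citep{Bubeck19} and to online optimization with evolving constraints \citep{Sarkar26}.

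\paragraph{Discussions} We are not aware of earlier minimax results for the downward variation. The bounds above in terms of $V_T$ or path-length can be vacuous when $U_T\le1$, as Section~\ref{sec:motivation} shows. Our problem also differs from nested chasing, because the set of nearly optimal points grows again as the optimal value rises. The rates are determined by how cheaply the adversary can arrange this.

\section{A Unified Algorithm}
This section explains the role of the downward variation and then presents our upper bounds. Throughout, $\|\cdot\|$ is the Euclidean norm, $\B$ is its unit ball, $\log$ is the natural logarithm, and $c,C>0$ denote universal constants.

\begin{ass}\label{ass:1}
The domain $\Omega\subseteq\B$ is compact and convex with nonempty interior. Every $f_t$ is convex and $1$-Lipschitz on $\Omega$.
\end{ass}
For $G$-Lipschitz functions on a domain of radius $B$, apply the results to $f_t(B\,\cdot)/(GB)$. Under Assumption~\ref{ass:1} we have $0\le h_t\le2$, and therefore $0\le\delta_t\le2$. We write $\Ub=U_T+3$. A function $f$ is \emph{$\alpha$-exp-concave} if $e^{-\alpha f}$ is concave, and \emph{$\lambda$-strongly convex} if $f-\frac\lambda2\|\cdot\|^2$ is convex.

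\subsection{Motivation}\label{sec:motivation}
Since $|f_t^*-f_{t-1}^*|\le\max_\w|f_t(\w)-f_{t-1}(\w)|$, we have
\begin{equation}\label{eqn:UV}
U_T\le\sum_{t=2}^T\max_{\w\in\Omega}|h_t(\w)-h_{t-1}(\w)|\le2V_T.
\end{equation}
If $f_{t-1}\le f_t$ pointwise, then $\delta_t\le f_t^*-f_{t-1}^*$. Thus
\begin{equation}\label{eqn:mono}
f_1\le f_2\le\cdots\le f_T\quad\Longrightarrow\quad U_T\le f_T^*-f_1^*.
\end{equation}
Conversely, the functions $h_t+\sum_{s=2}^t\delta_s$ always increase with $t$, and their minimum rises by exactly $U_T$. Up to additive constants, we are therefore studying increasing sequences whose optimal value rises by a bounded amount.

The conversion of \citet[Theorem~3]{Zhang18} compares the learner with the \emph{first} minimizer of each interval. Using the \emph{last} one instead gives the following.

\begin{prop}\label{prop:conversion}
For every partition of $[T]$ into intervals $\I_i=[s_i,q_i]$,
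\[
\DReg(T)\le\sum_i\Big(\SAReg(T,|\I_i|)+|\I_i|\sum_{t=s_i+1}^{q_i}\delta_t\Big).
\]
\end{prop}
Indeed, if $\w^*$ minimizes $f_{q_i}$, then $h_t(\w^*)\le\delta_{t+1}+\cdots+\delta_{q_i}$ for all $t\in\I_i$. Optimizing over a common interval length yields (\ref{eqn:source}) with $\Ub$ in place of $V_T$. In the exp-concave case, the best length gives the slightly better bound $O(\sqrt{dT\Ub\log T})$.

The greedy rule has no such guarantee. We use a standard packing fact:
\begin{equation}\label{eqn:packing}
\text{if } d'\ge16\log M,\text{ then }\R^{d'}\text{ contains $M$ unit vectors with pairwise inner products}\le\tfrac12.
\end{equation}
Normalized random sign vectors work, since by Hoeffding's inequality each pair fails with probability at most $e^{-d'/8}$. Take such vectors $\vv_1,\ldots,\vv_T$, let $\Omega=\B$, and set
\[
f_t(\w)=\max\Big\{\max_{i\le t}\frac{2i+\|\w-\vv_i\|}{8T},\ \max_{i<t}\,\langle\vv_i,\w\rangle-\frac12\Big\}.
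\]
The unique minimizer of $f_t$ is $\vv_t$, with value $t/(4T)$, so $U_T\le1/4$ by (\ref{eqn:mono}). On the other hand, $f_{t+1}(\vv_t)\ge1/2$ and $\|\vv_{t+1}-\vv_t\|\ge1$. Hence the regret of the greedy rule, the variation $V_T$, and the path-length of the minimizers are all at least $(T-1)/4$.

\subsection{Following the Weighted Centroid (FWC)}
The greedy rule fails because the adversary can spoil one point while leaving almost all other nearly optimal points intact. To prevent this, we play a point that is central among them. Given a tolerance $\epsilon>0$, define a probability measure on $\Omega$ by
\begin{equation}\label{eqn:mu}
\mu_t^\epsilon(d\x)=\frac1{Z_t^\epsilon}\exp\Big(-\frac d\epsilon h_t(\x)-\frac d2\|\x\|^2\Big)d\x,
\end{equation}
where $Z_t^\epsilon$ is the normalizing constant. The first term concentrates the measure on points with gap $O(\epsilon)$, as in simulated annealing \citep{Kalai06}. The second is the Gaussian weight of \citet{Bubeck20}. Algorithm~\ref{alg:1} plays the mean of this measure, and doubles $\epsilon$ whenever the observed regret shows that it is too small.

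\begin{algorithm}[t]
\caption{Following the Weighted Centroid (FWC)}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Input:} The horizon $T$
\STATE Play any $\w_1\in\Omega$ and observe $f_1$. Set $\epsilon=1/T$ and $R=0$
\FOR{$t=2,\ldots,T$}
\STATE Play the mean $\w_t$ of $\mu_{t-1}^\epsilon$ and observe $f_t$
\STATE Set $R\leftarrow R+h_t(\w_t)$
\IF{$R\ge49\epsilon T$}
\STATE Set $\epsilon\leftarrow2\epsilon$ and $R\leftarrow0$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass:1}, Algorithm~\ref{alg:1} satisfies
\[
\DReg(T)\le C\min\Big\{V_T+1,\ \ T^{2/3}\Ub^{1/3},\ \ d^{1/4}\sqrt{T\Ub},\ \ \Gamma_d\Big\},
\]
where $\Gamma_1=\Ub\log(2+T/\Ub)$ and $\Gamma_d=(dT)^{\frac12-\frac1{2d}}\,\Ub^{\frac12+\frac1{2d}}$ for $d\ge2$. If all the functions are $\lambda$-strongly convex, then also
\[
\DReg(T)\le C+C\min\Big\{\sqrt{T\Ub/\lambda},\ \ (dT/\lambda)^{1/3}\Ub^{2/3}\Big\}.
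\]
\end{thm}
The algorithm needs the mean of a log-concave distribution in every round. We use it to identify the minimax rates and do not study its computational cost. The next result shows that these rates are compatible with strong adaptivity.

\begin{prop}\label{prop:combine}
Suppose Assumption~\ref{ass:1} holds and $T\ge2$. Any online algorithm $A$ can be combined with Algorithm~\ref{alg:1} so that the total loss exceeds that of Algorithm~\ref{alg:1} by at most $2$, and the loss on each interval $\I$ exceeds that of $A$ by at most $10\sqrt{|\I|\log T}$. For $\alpha$-exp-concave functions with $\alpha$ known, these two terms can be replaced by $\frac1\alpha\log2$ and $\frac1\alpha\log(2T)$.
\end{prop}

\section{Lower Bounds}
We first reduce the problem to constructing increasing sequences of functions, and then treat the three function classes. In this section $\Omega=\B$ and $1\le U\le T$. Define
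\[
\M_d(T,U)=\inf_{\text{learner}}\ \sup_{f_1,\ldots,f_T:\ U_T\le U}\E[\DReg(T)],
\]
where the learner may be randomized and may know $U$, and the functions satisfy Assumption~\ref{ass:1}. We write $\M_d^{\exp}$ and $\M_d^\lambda$ when the functions must also be $1$-exp-concave or $\lambda$-strongly convex, respectively. Let
\[
n=\lfloor T/U\rfloor\qquad\text{and}\qquad d_0=32\log(2T/U).
\]
Table~\ref{tab:1} collects the rates that follow from this section and Theorem~\ref{thm:upper}.

\begin{table}[t]
\caption{Minimax dynamic regret under $U_T\le U$. The constants depend on $d$ only in the second row.}\label{tab:1}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
Functions & Dimension & Minimax rate\\\hline
Convex or exp-concave & $d=1$ & $U\log(2T/U)$\\
Convex or exp-concave & fixed $d\ge2$ & $T^{\frac12-\frac1{2d}}U^{\frac12+\frac1{2d}}$\\
Convex or exp-concave & $d\ge d_0$ & $\min\{d^{1/4}\sqrt{TU},\ T^{2/3}U^{1/3}\}$\\
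$\frac12$-strongly convex & $d\ge d_0$ & $\min\{(dT)^{1/3}U^{2/3},\ \sqrt{TU}\}$
\end{tabular}
\end{center}
\end{table}

\subsection{Reduction to Increasing Sequences}
\begin{defit}
A \emph{chain} is a finite, pointwise increasing, possibly random sequence of convex $1$-Lipschitz functions on $\B$ whose minimum values lie in $[0,1]$. A chain of length $n$ is \emph{$R$-hard} if every learner has expected dynamic regret at least $R$ on it.
\end{defit}

\begin{lemma}\label{lem:blocks}
If there is an $R$-hard chain of length $n$, then $\M_d(T,U)\ge UR/4$. The same bound holds for $\M_d^{\exp}$ or $\M_d^\lambda$ if the functions in the chain belong to the corresponding class.
\end{lemma}

To build hard chains, we move through a given chain at random times. The learner must then choose between being accurate on the current function and being safe against the next one.

\begin{lemma}\label{lem:clock}
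Let $F_0\le\cdots\le F_N$ be a chain adapted to a filtration $(\F_j)$ on a finite probability space, and let $H_j=F_j-F_j^*$. Suppose $0<p\le1/2$, $pn\le N/2$, and
\begin{equation}\label{eqn:dilemma}
H_j(\w)+p\,\E[H_{j+1}(\w)\mid\F_j]\ge\beta\qquad\text{for all }j<N\text{ and }\w\in\B.
\end{equation}
Then there is a $(\beta n/4)$-hard chain of length $n$ whose members are among the $F_j$.
\end{lemma}

Our chains are maxima of two kinds of functions. A \emph{floor} has a small slope and draws the learner towards the current minimizer. A \emph{wall} has a constant slope and penalizes a learner who has gone there. Nothing can be removed from an increasing sequence. The difficulty is therefore to keep old floors and walls low at all later minimizers.

\subsection{Convex Functions}
\begin{thm}\label{thm:high}
If $d\ge d_0$, then $\M_d(T,U)\ge c\min\{d^{1/4}\sqrt{TU},\ T^{2/3}U^{1/3}\}$.
\end{thm}
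This matches Theorem~\ref{thm:upper} up to a universal constant. For $d\ge\max\{d_0,(T/U)^{2/3}\}$, no learner improves on the strongly adaptive method of \citet{Jun17} by more than a factor $O(\log^{1/3}T)$. In low dimension, the exponents themselves depend on $d$.

\begin{thm}\label{thm:low}
For every $d\ge2$,
\[
\M_d(T,U)\ge\frac cd\,T^{\frac12-\frac1{2d}}\,U^{\frac12+\frac1{2d}}.
\]
Moreover, $\M_1(T,U)\ge c\,U\log(2T/U)$.
\end{thm}
The ratio between this bound and Theorem~\ref{thm:upper} is $O(d^{3/2})$. So the rate is determined for every fixed $d$, and up to a factor $O(\log^{3/2}(2T/U))$ uniformly over all $d$. For a bounded increasing sequence it is $\log T$ on the line, $T^{1/4}$ in the plane, and $T^{1/3}$ in three dimensions.

\subsection{Exponentially Concave Functions}
\begin{thm}\label{thm:exp}
Theorems~\ref{thm:high} and \ref{thm:low} also hold for $\M_d^{\exp}(T,U)$.
\end{thm}
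Thus the dependence $\sqrt{TU}$ obtained from strong adaptivity is already necessary in logarithmic dimension. Its optimal coefficient is $d^{1/4}$ for $d_0\le d\le(T/U)^{2/3}$. In contrast to static regret, the minimax rate does not benefit from exp-concavity.

\subsection{Strongly Convex Functions}
\begin{thm}\label{thm:strong}
If $d\ge d_0$ and $0\le\lambda\le1/2$, then
\[
\M_d^\lambda(T,U)\ge c\min\Big\{T^{2/3}U^{1/3},\ \ d^{1/4}\sqrt{TU},\ \ \sqrt{TU/\lambda},\ \ (dT/\lambda)^{1/3}U^{2/3}\Big\},
\]
where the last two terms are infinite for $\lambda=0$.
\end{thm}
All four terms match Theorem~\ref{thm:upper}. For constant $\lambda$ and $d\ge\max\{d_0,\sqrt{T/U}\}$, the method of \citet{Zhang18} is optimal up to a factor $O(\sqrt{\log T})$.

\section{Analysis}
This section proves the main theorems. The reductions, the one-dimensional lower bound, and Proposition~\ref{prop:combine} are proved in the appendices.

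\subsection{Proof of Theorem~\ref{thm:upper}}
We use two known facts. Let $X$ have density proportional to $e^{-\phi}$ on a convex body, where $\phi$ is $\kappa$-strongly convex. For $\|\g\|\le1$ and $a>0$,
\begin{equation}\label{eqn:facts}
\Pr\big[\langle\g,X-\E X\rangle<-a\big]\le\min\big\{1-1/e,\ e^{-\kappa a^2/2}\big\}.
\end{equation}
The first bound is Gr\"unbaum's inequality for log-concave densities: a halfspace containing the mean has mass at least $1/e$ \citep{Lovasz07}. For the second, the inequality of \citet{Brascamp76} bounds the variance of $\langle\g,X\rangle$ by $1/\kappa$ under every exponential tilt of the density. Hence $\log\E e^{s\langle\g,X-\E X\rangle}\le s^2/(2\kappa)$, and Chernoff's bound applies.

\paragraph{Reduction to one epoch.}
An \emph{epoch} is a maximal interval of rounds $t\ge2$ played with the same $\epsilon$. It is \emph{complete} if it ends with a doubling. The regret in the epoch with $\epsilon T=2^j$ is at most $49\cdot2^j+2\le51\cdot2^j$. If no epoch is complete, then $\DReg(T)\le51$ and we are done. Otherwise, let $\I$ be the last complete epoch and $\epsilon$ its tolerance. Summing over round~1 and all epochs gives
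\begin{equation}\label{eqn:total}
\DReg(T)\le204\,\epsilon T.
\end{equation}
It remains to bound $\epsilon T$. Since $49\epsilon T\le2T$, we have $\epsilon\le1/4$. Put $\eta=d/\epsilon$ and $\ell_t=h_t(\w_t)$, and drop the superscript $\epsilon$ in (\ref{eqn:mu}). Let $\Hs=\{t\in\I:\ell_t\ge48\epsilon\}$. Because $\I$ is complete,
\begin{equation}\label{eqn:hits}
\epsilon T\le\sum_{t\in\Hs}\ell_t.
\end{equation}
The point $\w_t$ is interior to $\Omega$, so $h_t$ has a subgradient $\g_t$ there with $\|\g_t\|\le1$. We take $\lambda=0$ when strong convexity is not assumed.

\paragraph{The mean is nearly optimal.}
Let $\w^*$ minimize $h_t$. Convexity gives $h_t((\x+\w^*)/2)\le h_t(\x)/2$. A change of variables then shows
\[
\int_\Omega e^{-\eta h_t/2}\le2^d\int_\Omega e^{-\eta h_t}\le2^de^{d/2}Z_t .
\]
Applying this to $h_{t-1}$ and then using Jensen's inequality, we obtain for $t\in\I$
\begin{equation}\label{eqn:mgf}
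\E_{X\sim\mu_{t-1}}e^{\eta h_{t-1}(X)/2}\le e^{3d/2}\qquad\text{and}\qquad h_{t-1}(\w_t)\le3\epsilon.
\end{equation}
Together with (\ref{eqn:UV}), this gives $49\epsilon T\le\sum_{t\in\I}\ell_t\le3\epsilon T+2V_T$. The bound in terms of $V_T$ follows.

\paragraph{A first potential.}
Define $\Delta_t=h_t+\delta_t-h_{t-1}$, which is nonnegative by (\ref{eqn:U}), and
\[
D_t=\eta\delta_t+\log\frac{Z_{t-1}}{Z_t}=-\log\E_{X\sim\mu_{t-1}}e^{-\eta\Delta_t(X)}\ge0.
\]
We have $Z_t\le\vol(\Omega)$. Since $h_t\le2\epsilon$ on $\w^*+\epsilon(\Omega-\w^*)$, we also have $Z_t\ge\epsilon^de^{-5d/2}\vol(\Omega)$. Telescoping yields
\begin{equation}\label{eqn:sumD}
\sum_{t\in\I}D_t\le\eta U_T+d\Big(\log\frac1\epsilon+\frac52\Big)\le\eta\Ub.
\end{equation}

Fix $t\in\Hs$ and let $X\sim\mu_{t-1}$. If $\langle\g_t,X-\w_t\rangle\ge-\ell_t/2$ and $h_{t-1}(X)\le\ell_t/4$, then $\Delta_t(X)\ge\ell_t/4$. By (\ref{eqn:mgf}) and $\eta\ell_t\ge48d$,
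\[
\Pr[h_{t-1}(X)>\ell_t/4]\le e^{3d/2-\eta\ell_t/8}\le e^{-\eta\ell_t/16}.
\]
Applying (\ref{eqn:facts}) with $\kappa=d+\eta\lambda=\eta(\epsilon+\lambda)$, we get
\[
e^{-D_t}\le\min\big\{1-1/e,\ e^{-\kappa\ell_t^2/8}\big\}+2e^{-\eta\ell_t/16}.
\]
The right side is at most $1-e^{-1}+2e^{-3}$, so $D_t\ge0.3$. Next, strong convexity implies $\lambda\ell_t\le\|\g_t\|^2/2\le1/2$, and hence $\kappa\ell_t\le2d+\eta/2\le\eta$. It follows that $e^{-D_t}\le3e^{-\kappa\ell_t^2/16}$, so $\kappa\ell_t^2\le16(D_t+\log3)\le80D_t$. From (\ref{eqn:sumD}) we conclude
\begin{equation}\label{eqn:two}
|\Hs|\le\frac{4d\Ub}\epsilon\qquad\text{and}\qquad\sum_{t\in\Hs}\ell_t^2\le\frac{80\Ub}{\epsilon+\lambda}.
\end{equation}
By (\ref{eqn:hits}) and the Cauchy--Schwarz inequality,
\[
(\epsilon T)^2\le\min\Big\{T,\frac{4d\Ub}\epsilon\Big\}\cdot\frac{80\Ub}{\epsilon+\lambda}.
\]
Keep either term of the minimum and either term of the denominator. The four choices show that $\epsilon T$ is at most a universal constant times each of
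\[
T^{2/3}\Ub^{1/3},\qquad d^{1/4}\sqrt{T\Ub},\qquad\sqrt{T\Ub/\lambda},\qquad(dT/\lambda)^{1/3}\Ub^{2/3}.
\]

\paragraph{A second potential.}
To obtain $\Gamma_d$, we adapt the cap-volume argument used in approximating convex bodies \citep{Dudley74}. For $r\in[0,1]$ and $\x\in2\B$, let
\[
h_t^r(\x)=\min_{\y\in\Omega}\big(h_t(\y)+r\|\x-\y\|\big)\in[0,3].
\]
The function $h_t^r+\delta_t-h_{t-1}^r$ is nonnegative. Let $E_t(r)$ be its average over $2\B$. Telescoping gives
\begin{equation}\label{eqn:sumE}
\sum_{t\in\Hs}E_t(r)\le\sum_{t\in\I}E_t(r)\le\Ub\qquad\text{for every }r\in[0,1].
\end{equation}

Fix $t\in\Hs$. Let $\gamma=\|\g_t\|$, which lies in $[\ell_t/2,1]$ because $\ell_t\le\langle\g_t,\w_t-\w^*\rangle$. Let $\vv=\g_t/\gamma$ and $r\in[\gamma/2,\gamma]$. Since $h_t\ge0$, every $\y\in\Omega$ satisfies $h_t(\y)\ge\frac r\gamma h_t(\y)\ge\frac{r\ell_t}\gamma+r\langle\vv,\y-\w_t\rangle$. Using this and (\ref{eqn:mgf}),
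\[
h_t^r(\x)\ge\frac{r\ell_t}\gamma+r\langle\vv,\x-\w_t\rangle,\qquad h_{t-1}^r(\x)\le\frac{\ell_t}{16}+r\|\x-\w_t\|.
\]
Consider the cylinder of points $\x=\w_t+a\vv+\z$ with $a\in[\frac14,\frac12]$, $\z\perp\vv$, and $\|\z\|^2\le\ell_t/(8\gamma)$. It lies in $2\B$, and on it
\[
\|\x-\w_t\|-a\le\frac{\|\z\|^2}{2a}\le\frac{\ell_t}{4\gamma},\qquad\text{so}\qquad h_t^r(\x)-h_{t-1}^r(\x)\ge\frac{3r\ell_t}{4\gamma}-\frac{\ell_t}{16}\ge\frac{\ell_t}8.
\]
The volume of the unit ball in $\R^d$ is at most twice that of the unit ball in $\R^{d-1}$. Thus the cylinder fills at least a fraction $2^{-d-3}(\ell_t/(8\gamma))^{(d-1)/2}$ of $2\B$, and
\begin{equation}\label{eqn:cap}
E_t(r)\ge2^{-d-3}\,\gamma^{-\frac{d-1}2}\,(\ell_t/8)^{\frac{d+1}2}\qquad\text{for }r\in[\gamma/2,\gamma].
\end{equation}

For $d\ge2$, integrate (\ref{eqn:sumE}) against the probability measure $dr/(2\sqrt r)$ on $[0,1]$. It gives $[\gamma/2,\gamma]$ mass at least $\sqrt\gamma/4\ge\gamma^{(d-1)/2}/4$. Therefore $\sum_{t\in\Hs}(\ell_t/32)^{(d+1)/2}\le16\Ub$. By (\ref{eqn:hits}), (\ref{eqn:two}), and H\"older's inequality,
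\[
\epsilon T\le32\,(16\Ub)^{\frac2{d+1}}\Big(\frac{4d\Ub}\epsilon\Big)^{\frac{d-1}{d+1}}\le512\,\Ub\Big(\frac d\epsilon\Big)^{\frac{d-1}{d+1}},
\]
which implies $\epsilon T\le512\,\Gamma_d$.

For $d=1$, integrate (\ref{eqn:sumE}) against $dr/r$ on $[\epsilon,1]$, an interval that contains $[\gamma/2,\gamma]$. Then (\ref{eqn:hits}) and (\ref{eqn:cap}) give $\epsilon T\le C\Ub\log(1/\epsilon)$. Either $\epsilon T\le\Ub$ or $1/\epsilon\le T/\Ub$, so $\epsilon T=O(\Gamma_1)$. In view of (\ref{eqn:total}), the proof is complete.

\subsection{Proof of Theorems~\ref{thm:high} and \ref{thm:strong}}
Theorem~\ref{thm:high} is the case $\lambda=0$ of Theorem~\ref{thm:strong}, so we prove the latter. One group of coordinates selects one of many well-separated sites. At each site, a vertex of a cube in the other $m$ coordinates is revealed one coordinate at a time. The optimal value rises only when the adversary changes sites.

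\paragraph{Parameters.}
Let
\[
r=\min\big\{n^{-1/3},\ d^{1/4}n^{-1/2},\ (\lambda n)^{-1/2},\ (d/\lambda)^{1/3}n^{-2/3}\big\}\in[1/n,1],\qquad\Lambda=\max\{r,\lambda\}\le1.
\]
Then $\Lambda r^2n\le1$ and $\Lambda r^3n^2\le d$, so that $\Lambda r^3n^2\le\min\{d,1/(\Lambda r)\}$. Set
\[
m=\Big\lfloor\min\Big\{\frac d2,\frac1{\Lambda r}\Big\}\Big\rfloor,\quad M=\Big\lceil\frac1r\Big\rceil,\quad\epsilon=2^{-19}r,\quad\rho=2^{-12}\sqrt{\frac r\Lambda},\quad\ell=\frac\rho{8\sqrt m},
\]
and let $N=Mm$ and $p=\epsilon/\ell$. We have $1\le m\le1/(\Lambda r)$, $m\ge\Lambda r^3n^2/4$, and $M\le n$. Consequently,
\begin{equation}\label{eqn:params}
\ell\ge16\epsilon,\qquad\frac\epsilon\rho\le\frac12,\qquad\frac{\lambda\rho^2}2\le\frac\epsilon{64},\qquad\frac Np\ge16\sqrt{\frac m{\Lambda r^3}}\ge8n.
\end{equation}

\paragraph{The chain.}
Write $\w=(\y,\z)\in\R^{d-m}\times\R^m$. Since $d-m\ge d_0/2\ge16\log(n+1)$, (\ref{eqn:packing}) provides unit vectors $\vv_0,\ldots,\vv_M\in\R^{d-m}$ with pairwise inner products at most $1/2$. Let $\sigma_0,\ldots,\sigma_M$ be independent and uniform on $\{-1,1\}^m$. Define
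\[
\x_k=(\rho\vv_k/2,\ \ell\sigma_k),\qquad a_k(\w)=\frac12-\frac{\langle\vv_k,\y\rangle}\rho.
\]
Then $\|\x_k\|\le\rho\le1$, $a_k(\x_k)=0$, and $a_k(\x_{k'})\in[\frac14,1]$ for $k'\ne k$. The floors and walls are
\[
\begin{aligned}
\Phi_k(\w)&=\epsilon k+\epsilon\max\{a_k(\w),0\},&&0\le k\le M,\\
W_{km+i}(\w)&=\epsilon k+\tfrac14|z_i-\ell\sigma_{k,i}|-2\ell a_k(\w),&&0\le k<M,\ i\in[m].
\end{aligned}
\]
All of them are convex and $\frac12$-Lipschitz. For $0\le j\le N$, let
\[
F_j(\w)=\frac\lambda2\|\w\|^2+\max\big\{\Phi_0(\w),\ldots,\Phi_{\lfloor j/m\rfloor}(\w),\ W_1(\w),\ldots,W_j(\w)\big\},
\]
and let $\F_j$ be generated by the signs in $W_1,\ldots,W_j$. The functions $F_j$ increase with $j$, and are nonnegative, $\lambda$-strongly convex, and $1$-Lipschitz on $\B$.

Let $k=\lfloor j/m\rfloor$. At $\x_k$, the floor and the walls of site $k$ equal $\epsilon k$. For an earlier site $k'$, the floor is at most $\epsilon(k'+1)\le\epsilon k$, and each wall is at most $\epsilon k'+\ell/2-\ell/2$. By (\ref{eqn:params}),
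\begin{equation}\label{eqn:minF}
F_j^*\le\epsilon\lfloor j/m\rfloor+\epsilon/64.
\end{equation}
In particular, $F_N^*\le\epsilon(M+1)\le1$, so $(F_j)$ is a chain.

\paragraph{The regret.}
Fix $j<N$ and $\w\in\B$, and let $k=\lfloor j/m\rfloor$. If $a_k(\w)\ge1/16$, then the floor $\Phi_k$ and (\ref{eqn:minF}) give $H_j(\w)\ge\epsilon/32$. Otherwise, consider the wall $W_{j+1}$. It belongs to site $k$, and its sign is independent of $\F_j$. Hence
\[
\E[H_{j+1}(\w)\mid\F_j]\ge\frac\ell4-\frac\ell8-\frac{65}{64}\epsilon\ge\frac\ell{32}.
\]
Since $p\ell=\epsilon$, (\ref{eqn:dilemma}) holds with $\beta=\epsilon/32$ in both cases. The conditions on $p$ in Lemma~\ref{lem:clock} follow from (\ref{eqn:params}). Lemmas~\ref{lem:blocks} and \ref{lem:clock} now give
\[
\M_d^\lambda(T,U)\ge2^{-28}Unr=2^{-28}U\min\big\{n^{2/3},\ d^{1/4}\sqrt n,\ \sqrt{n/\lambda},\ (dn/\lambda)^{1/3}\big\}.
\]
The theorem follows from $n\ge T/(2U)$.

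\subsection{Proof of Theorem~\ref{thm:low} for $d\ge2$}
In low dimension there are few well-separated sites. Instead, we cut many thin caps from a solid paraboloid. The order of the cuts matters. No cut may remove a later site, and the floor of an old site must be below the optimal value at every later site. The following lemma provides such an order. In it, $\theta_j$ is the horizontal position of the $j$-th site, $z_j$ is its depth inside the paraboloid, and $y_j$ is the rescaled optimal value. Let $q=d-1$.

\begin{lemma}\label{lem:order}
For every integer $k\ge0$, there are $\theta_j\in\R^q$ and $z_j,y_j\ge0$, indexed by $0\le j\le2^{(d+1)k}$, such that $\|\theta_j\|^2\le16q4^k$, $z_j\le2\cdot4^k$, $y_j\le201qj$, and
\begin{equation}\label{eqn:order}
1\le z_j-z_i+\|\theta_j-\theta_i\|^2\le y_j-y_i\qquad\text{for all }i<j.
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:order}.}
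The positions form a Cantor-like set. At every scale we sweep its $2^q$ parts three times, each time at a greater depth. Define $L_0=0$ and $L_{s+1}=2L_s+3^{s/2}$, so that
\[
L_s=\frac{2^s-3^{s/2}}{2-\sqrt3}\le4\cdot2^s .
\]
Let $K=3\cdot2^q$. Identify the digits $0,\ldots,K-1$ with the pairs $(b,e)\in\{0,1,2\}\times\{0,1\}^q$ in lexicographic order. Let $(b_s(j),e_s(j))$ be the digit multiplying $K^s$ in the base-$K$ expansion of $j$, and set
\[
\theta_j=\sum_{s<k}(L_{s+1}-L_s)\,e_s(j),\qquad z_j=3^k\Big\lfloor\frac j{K^k}\Big\rfloor+\sum_{s<k}3^sb_s(j),\qquad y_j=67q\sum_{s=0}^k4^s\Big\lfloor\frac j{K^s}\Big\rfloor.
\]
The three size bounds follow from $\theta_j\in[0,L_k]^q$, $j/K^k\le(4/3)^k$, and $4/K\le2/3$, respectively.

Given $i<j$, let $s\le k$ be the largest index with $\lfloor i/K^s\rfloor\ne\lfloor j/K^s\rfloor$. The digits below $s$ contribute a number in $[0,3^s-1]$ to $z$, and a number in $[0,L_s]$ to each coordinate of $\theta$.

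Suppose first that $s<k$. The digits above $s$ agree, so
\[
z_j-z_i+\|\theta_j-\theta_i\|^2\le3^{s+1}+qL_{s+1}^2\le67q4^s\le y_j-y_i.
\]
If $b_s(j)>b_s(i)$, then $z_j-z_i\ge1$. Otherwise $b_s(j)=b_s(i)$ and $e_s(j)\ne e_s(i)$. Then some coordinate of $\theta_j-\theta_i$ has absolute value at least $L_{s+1}-2L_s=3^{s/2}$, while $z_j-z_i\ge1-3^s$. In both cases the left inequality in (\ref{eqn:order}) holds.

If $s=k$, let $m=\lfloor j/K^k\rfloor-\lfloor i/K^k\rfloor\ge1$. Then $1\le z_j-z_i\le2m3^k$, $\|\theta_j-\theta_i\|^2\le16q4^k$, and $y_j-y_i\ge67qm4^k$. This proves the lemma.

\paragraph{The chain.}
Choose
\[
k=\Big\lceil\frac{\log_2n}{2d}\Big\rceil,\qquad N=\big\lceil n^{\frac{d+1}{2d}}\big\rceil,\qquad p=\frac14n^{-\frac{d-1}{2d}},\qquad\ell=\frac1{128q4^k}.
\]
Then $n^{1/d}\le4^k\le4n^{1/d}$, $N\le2^{(d+1)k}$, and $pn\le N/2$. For $0\le j\le N$, define $\x_j=(\xi_j,\zeta_j)\in\R^q\times\R$ and an affine function $a_j$ by
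\[
\xi_j=\sqrt{2\ell}\,\theta_j,\qquad\zeta_j=2\ell z_j+\|\xi_j\|^2,\qquad a_j(\xi,\zeta)=\tfrac12(\zeta-\zeta_j)-\langle\xi_j,\xi-\xi_j\rangle.
\]
Since $\|\xi_j\|\le1/2$ and $0\le\zeta_j\le1/2$, the point $\x_j$ lies in $\B$ and $a_j$ is $1$-Lipschitz. Expanding the square gives $a_i(\x_j)=\ell(z_j-z_i+\|\theta_j-\theta_i\|^2)$. By (\ref{eqn:order}),
\begin{equation}\label{eqn:aij}
a_j(\x_j)=0,\qquad\ell\le a_i(\x_j)\le\ell(y_j-y_i)\quad\text{for }i<j.
\end{equation}
Now define the deterministic functions
\[
F_j=\max\Big\{\max_{i\le j}\big(p\ell y_i+p\max\{a_i,0\}\big),\ \ \max_{i<j}\big(p\ell y_{i+1}+\ell-a_i\big)\Big\}.
\]
They are convex, $1$-Lipschitz, and increasing in $j$. The $j$-th floor shows that $F_j\ge p\ell y_j$, and (\ref{eqn:aij}) shows that equality holds at $\x_j$. Thus $F_j^*=p\ell y_j$, and
\[
F_N^*\le\frac14n^{-\frac{d-1}{2d}}\cdot\frac{n^{-1/d}}{128q}\cdot402q\,n^{\frac{d+1}{2d}}\le1.
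\]
So $(F_j)$ is a chain.

\paragraph{The regret.}
The newest floor of $F_j$ gives $H_j\ge pa_j$, and the newest wall of $F_{j+1}$ gives $H_{j+1}\ge\ell-a_j$. Hence $H_j+pH_{j+1}\ge p\ell$ everywhere. By Lemmas~\ref{lem:blocks} and \ref{lem:clock},
\[
\M_d(T,U)\ge\frac{Up\ell n}{16}\ge\frac{2^{-15}}q\,U\,n^{\frac{d-1}{2d}}.
\]
Using $n\ge T/(2U)$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:exp}}
Every bound in Theorems~\ref{thm:high} and \ref{thm:low} comes from an $R$-hard chain $(f_t)$, whose values lie in $[0,3]$. On that interval, $\varphi(y)=\log(4/(4-y))$ is convex and increasing, with $\varphi(0)=0$ and $\frac14\le\varphi'\le1$. So $(\varphi\circ f_t)$ is again a chain. Its members are $1$-exp-concave, because $e^{-\varphi\circ f_t}=1-f_t/4$ is concave. Observing $\varphi\circ f_t$ is equivalent to observing $f_t$, and gaps shrink by a factor of at most $4$. The new chain is therefore $(R/4)$-hard, and Lemma~\ref{lem:blocks} applies.

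\section{Conclusions and Future Work}
The dynamic regret bounds of strongly adaptive methods need only the downward variation. Under this condition, their rates for convex and strongly convex functions are optimal in high dimension up to logarithmic factors, even with full information. In lower dimension they can be improved polynomially, and we have determined by how much for convex and exp-concave functions.

Three questions remain open. First, our bounds for convex functions differ by a factor $O(d^{3/2})$ when $d<d_0$. Second, we have not determined the rate for strongly convex functions when $d<d_0$. Third, our hard functions are not smooth, and it would be interesting to know how smoothness changes the exponents.

\appendix
\section{Proof of Lemma~\ref{lem:blocks}}
Let $b=\lfloor(U+2)/3\rfloor$, so that $U/4\le b\le U$ and $bn\le T$. Concatenate $b$ independent copies of the chain, and repeat the last function until round $T$. By (\ref{eqn:mono}), each copy contributes at most $1$ to $U_T$. Each junction contributes at most $2$. Thus $U_T\le3b-2\le U$ for every realization.

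Within a copy, the earlier copies act as independent randomness of the learner, so the expected regret there is at least $R$. The total is at least $bR$. For each learner, some realization of the sequence then forces expected regret at least $bR\ge UR/4$.

\section{Proof of Lemma~\ref{lem:clock}}
Toss $n$ coins with heads probability $p$, independently of each other and of the chain. Let $j_t$ be the minimum of $N$ and the number of heads in the first $t$ tosses, and set $f_t=F_{j_t}$.

Condition on the learner's randomness and on the first $t-1$ tosses, which fix $j=j_{t-1}$. Condition also on $\F_j$. This determines $\w_t$. If $j<N$, the conditional expected regret in round $t$ is
\[
(1-p)H_j(\w_t)+p\,\E[H_{j+1}(\w)\mid\F_j]\big|_{\w=\w_t}\ge\beta/2 .
\]
By Markov's inequality, $\Pr[j_{t-1}=N]\le pn/N\le1/2$. Hence every round contributes at least $\beta/4$ in expectation.

\section{Proof of Theorem~\ref{thm:low} for $d=1$}
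If $n<16$, the constant sequence $f_t(w)=|w-\sigma|$ with a uniform random sign $\sigma$ is $1$-hard, which suffices. Otherwise, let $k=\lfloor\log_{16}n\rfloor$, $N=16^k$, and $P_i=N/16^i$. Index the rounds by $t=0,\ldots,N-1$, and repeat the last function in any remaining rounds. With independent uniform signs $\sigma_{i,m}$, define
\[
\theta_j(t)=\sum_{i=1}^j4^{-i}\sigma_{i,\lfloor t/P_i\rfloor},\qquad j\in[k].
\]
The \emph{level} of $t$ is the least $j\in[k]$ such that $P_j$ divides $t$. A round $t$ of level $j$ is \emph{good} if, for every $i\in[j]$, the least multiple of $P_i$ greater than $t$ is at least $t+N4^{-i-j}$. For $i=j$ this always holds. For a good round $t$ of level $j$, let
\[
W_t(w)=\frac tN+\frac38\,4^{-j}\Big(|w-\theta_j(t)|-\frac{4^{-j}}3\Big).
\]
Let $f_t$ be the maximum of $0$ and all $W_s$ with $s\le t$ good.

We claim that $f_t(\theta_k(t))\le t/N$, so that $(f_t)$ is a chain. Let $s\le t$ be good and of level $j$. If $\lfloor s/P_i\rfloor=\lfloor t/P_i\rfloor$ for all $i\le j$, then $|\theta_k(t)-\theta_j(s)|\le4^{-j}/3$, and so $W_s(\theta_k(t))\le s/N$. Otherwise, take the least $i\le j$ for which these indices differ. Then $|\theta_k(t)-\theta_j(s)|\le\frac83\,4^{-i}$, and $t-s\ge N4^{-i-j}$ because $s$ is good. Thus $W_s(\theta_k(t))\le s/N+4^{-i-j}\le t/N$, as claimed.

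In a good round $t$ of level $j$, the sign $\sigma_{j,t/P_j}$ has not appeared in any earlier function. Hence $\E|w_t-\theta_j(t)|\ge4^{-j}$, and the expected regret in that round is at least $16^{-j}/4$.

Finally, consider the $16^j$ multiples of $P_j$ in $[0,N)$. At most a fraction $1/16$ of them have level less than $j$. For $i<j$, their distances to the next multiple of $P_i$ are equidistributed on $\{P_j,2P_j,\ldots,P_i\}$. Since $N4^{-i-j}=4^{i-j}P_i$, at most a fraction $4^{i-j}$ violate the condition for $i$. As $1/16+1/3<1/2$, there are at least $16^j/2$ good rounds of level $j$. Each level thus contributes at least $1/8$, and the chain is $(k/8)$-hard. Lemma~\ref{lem:blocks} completes the proof.

\section{Proof of Proposition~\ref{prop:combine}}
The argument combines the unbalanced aggregation of \citet{EvenDar08} and \citet{Sani14} with interval weights as in \citet{Daniely15}. Let $\x_t$ and $\y_t$ be the decisions of $A$ and of Algorithm~\ref{alg:1}, and let $r_t=(f_t(\y_t)-f_t(\x_t))/2\in[-1,1]$.

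Give every interval $\I$ the initial weight $W_\I=T^{-2}$ and the rate $\eta_\I=\min\{1/2,\sqrt{(\log T)/|\I|}\}$. In round $t$, let $Q_t=\sum_{\I\ni t}\eta_\I W_\I$ and $\pi_t=Q_t/(1+Q_t)$. Play $\w_t=\pi_t\x_t+(1-\pi_t)\y_t$, and multiply $W_\I$ by $1+\eta_\I(1-\pi_t)r_t$ for every $\I\ni t$.

The total weight starts at no more than $1$ and changes by $\pi_tr_t$ in round $t$. Since it stays positive, $\sum_t\pi_tr_t\ge-1$. By convexity, $\sum_t(f_t(\w_t)-f_t(\y_t))\le2$. Also, every weight is at most $1+T$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
\[
\sum_{t\in\I}\big(f_t(\w_t)-f_t(\x_t)\big)\le2\sum_{t\in\I}(1-\pi_t)r_t\le\frac{8\log T}{\eta_\I}+2\eta_\I|\I|.
\]
This equals $10\sqrt{|\I|\log T}$ if $|\I|\ge4\log T$. For shorter intervals, the trivial bound $2|\I|$ suffices.

For exp-concave functions we use a variant of fixed share \citep{Herbster98}. Start with weight $1$ on Algorithm~\ref{alg:1} and weight $0$ on $A$. In each round, add $1/T$ to the weight of $A$ and play the weighted average $\w_t$. Then multiply the two weights by $e^{\alpha(f_t(\w_t)-f_t(\y_t))}$ and $e^{\alpha(f_t(\w_t)-f_t(\x_t))}$, respectively. By exp-concavity this step does not increase the total weight, which therefore never exceeds $2$. Applying this bound to the weight of Algorithm~\ref{alg:1}, and to the mass added at the start of $\I$, gives the two claims.

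\end{document}
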